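\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pk}{\mathbb{P}_{S_k}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\title{A short proof of asymptotic linearity for cross-fitted\\ orthogonal scores, with application to causal inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Ren, Su, Liu, McKeague and Zhao, which constructs a Neyman-orthogonal score from a semiparametric $M$-estimation criterion and shows that the cross-fitted estimator is asymptotically linear.
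We expand the estimating equation once, jointly in the target and the nuisance, and take one expectation.
No maximal inequality, uniform law of large numbers or inversion of a Jacobian is needed, and the remainder is bounded at every sample size.
The original proof uses regularity bounds that its statement leaves implicit.
We state them, prove the theorem under them, and show by an example that they cannot simply be omitted.
The argument also covers sequentially identified nuisance functions and a treatment effect estimator with a binary instrument.
\end{abstract}

\section{Introduction}\label{intro}
A score is Neyman-orthogonal when its mean is insensitive, to first order, to errors in the nuisance functions.
Combined with cross-fitting, such a score allows root-$n$ inference on a target parameter from nuisance estimators that converge only at the rate $o_p(n^{-1/4})$ (\cite{DML}, \cite{LR}).
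Ren, Su, Liu, McKeague and Zhao \cite{Ren} give explicit orthogonal scores for models whose nuisance functions minimize a population criterion.
Their main result, \cite[Theorem 1]{Ren}, treats a target and a nuisance function that minimize one criterion jointly.
Related constructions appear in \cite{SW}, \cite{Newey} and \cite{vdL}.

The difficulty in proving such a theorem is that cross-fitting separates the evaluation fold from the nuisance estimator, but not from the root of the estimating equation.
In \cite{Ren} this dependence is handled by a bracketing maximal inequality (\cite[Lemma 3.4.2]{vdVW}).
The simplest earlier argument that we know of for scores nonlinear in the target is due to Syrgkanis \cite{Syr}; see \cite{MSZ} for an extension to cross-fitting.
It expands first in the target and then in the nuisance.
The first expansion leaves a sample Jacobian at a random point, which is shown to converge by a uniform law of large numbers and is then inverted.

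This note makes two contributions.
First, we remove that part of the argument.
When the equation is expanded in all its arguments at once, the first derivatives are evaluated at the truth, and the error of the root enters the resulting bound only as a scalar factor.
We replace this factor by a deterministic radius.
What remains is three sample averages of conditionally independent terms, whose expected sizes can be read off.
This is Cram\'er's classical argument for likelihood equations (\cite{Cramer}, \cite[Theorem 5.41]{vdV}), with the values of the nuisance functions as extra coordinates.
Conditioning on the other fold goes back at least to \cite{Schick} and \cite{Klaassen}, and our estimates for the two nuisance terms are essentially those of \cite{Syr}.
We claim only the shorter route, not these ingredients or the scores.

Second, we make the regularity conditions explicit.
The proof in \cite{Ren} uses a quadratic bound on a Taylor remainder and a mean-square Lipschitz bound.
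Both follow from smoothness when the derivatives are bounded, but neither is listed among the hypotheses.
Example \ref{ex} shows that the conclusion can fail if nothing of this kind is assumed.
We therefore prove the theorem under either reading: moment bounds on the derivatives, or the inequalities used in the original proof.
In both cases the nuisance estimators are arbitrary, the rates are in $L^2(P)$, and, as in \cite{Ren}, the Jacobian may vanish.

Section \ref{main} states the results and compares the proofs.
Section \ref{app} treats the instrumental variable estimator of \cite{Ren}, and Section \ref{concl} concludes.
All proofs are in the Appendix.

\section{Locally robust estimation by cross-fitting}\label{main}
We work in the setting of \cite{Ren}.
The data are $n=2N$ independent copies of $W\sim P$, and $X$ is a sub-vector of $W$.
We write $\PP$ for integration over $W$ with all estimators held fixed, and $\PP_n$ for the sample average.
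Further, $|\cdot|$ is the Euclidean norm and $\|g\|_2^2=\PP|g|^2$.
The nuisance space $\cF$ is a set of measurable functions of $x$ bounded in absolute value by a constant $B$.

A score $\psi^*(\beta,\theta;w)$ depends on a scalar $\beta$ and on the value $\theta(x)\in[-B,B]^d$ of a vector of nuisance functions.
Partial derivatives are taken with respect to these real arguments, and the same convention applies to criterion functions.
The true $\theta_0$ and its estimators lie in a product $\cT$ of $d$ nuisance spaces.
As in \cite{Ren}, differentiation and expectation are assumed to be interchangeable.
Put
\[
\psi_0=\psi^*(\beta_0,\theta_0;W),\qquad
U=\partial_\beta\psi^*(\beta_0,\theta_0;W),\qquad
V=\partial_\theta\psi^*(\beta_0,\theta_0;W),
\]
and $J=\PP U=\partial_\beta\PP\psi^*(\beta_0,\theta_0;W)$.
Then $\psi^*$ is a valid score satisfying the Neyman-orthogonal condition when
\begin{equation}\label{orth}
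\PP\psi_0=0\qquad\text{and}\qquad \PP\{V^\top(\theta-\theta_0)\}=0\quad\text{for all }\theta\in\cT.
\end{equation}

\begin{algo}[Cross-fitting]\label{alg}
Divide the sample at random into folds $S_1$ and $S_2$ of size $N$, and let $\Pk$ denote the average over $S_k$.
For $(j,k)=(1,2)$ and $(2,1)$, compute $\hat\theta_j\in\cT$ from $S_j$ by any method, and let $\hat\beta_k$ solve
$\Pk\psi^*(\hat\beta_k,\hat\theta_j;W)=0$.
Return $\hat\beta_n^R=(\hat\beta_1+\hat\beta_2)/2$.
\end{algo}

All estimators are taken to be measurable.
They are called $o_p(n^{-1/4})$-consistent if
\[
e_n:=\max\bigl\{|\hat\beta_1-\beta_0|,\ |\hat\beta_2-\beta_0|,\ \|\hat\theta_1-\theta_0\|_2,\ \|\hat\theta_2-\theta_0\|_2\bigr\}=o_p(n^{-1/4}).
\]

\begin{assumption}\label{reg}
We have $\PP\psi_0^2<\infty$, and there are constants $\rho,K>0$ for which at least one of the following holds.
\begin{itemize}
\item[(R1)] (Derivative bounds) Let $H$ be the maximum operator norm of the Hessian of $\psi^*(\cdot,\cdot\,;W)$ on the box $[\beta_0-\rho,\beta_0+\rho]\times[-B,B]^d$. Almost surely,
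\[
\PP U^2\le K^2,\qquad E[\,|V|^2\mid X]\le K^2,\qquad E[H\mid X]\le K.
\]
\item[(R2)] (Population bounds) For all $|b|\le\rho$ and $\theta=\theta_0+\Delta\in\cT$,
\begin{gather*}
\bigl|\PP\{\psi^*(\beta_0+b,\theta;W)-\psi_0-bU-V^\top\Delta\}\bigr|\le \tfrac12K(b^2+\|\Delta\|_2^2),\\
\|\psi^*(\beta_0,\theta;W)-\psi_0\|_2\le K\|\Delta\|_2,\qquad
\|\partial_\beta\psi^*(\beta_0+b,\theta;W)\|_2\le K.
\end{gather*}
\end{itemize}
\end{assumption}

\begin{remark}[Assumption \ref{reg}]
Square integrability of $\psi_0$ is part of the definition of an orthogonal score in \cite{Ren}.
Condition (R1) holds whenever the first two derivatives of $\psi^*$ are bounded on the box.
In particular, it is automatic when they are jointly continuous and $W$ has compact support.
It also allows unbounded data.

Condition (R2) records what the proof of \cite[Theorem 1(ii)]{Ren} uses.
The first bound is the remainder estimate in its opening Taylor expansion.
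The second is the inequality that it applies to its term $A$.
The third is implied by a square-integrable Lipschitz constant in $\beta$, which is the standard way to meet the entropy requirement of the maximal inequality applied to its term $B$.
\end{remark}

\subsection{Fully coupled model with one nuisance function}
Let $(\beta_0,f_0)$ minimize $\PP m(\beta,f;W)$ over $\mathbb{R}\times\cF$ for a known criterion $m$.
Take $\theta=(f,h)$ and $\cT=\cF\times\cF$, and set
\begin{equation}\label{score}
\psi^*(\beta,f,h;w)=\partial_\beta m(\beta,f;w)+h\,\partial_f m(\beta,f;w),\qquad
h_0(X)=-\frac{E[\partial^2_{\beta f}m(\beta_0,f_0;W)\mid X]}{E[\partial^2_{ff}m(\beta_0,f_0;W)\mid X]}.
\end{equation}

\begin{theorem}[Fully coupled model; Theorem 1 of \cite{Ren}]\label{thm1}
Suppose that
\begin{itemize}
\item[(a)] $m$ has three continuous derivatives in $(\beta,f)$;
\item[(b)] $h_0$ is a well-defined element of $\cF$;
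\item[(c)] $\PP\,\partial_\beta m(\beta_0,f_0;W)=0$, and $\PP\{h\,\partial_f m(\beta_0,f_0;W)\}=0$ for every $h\in\cF$.
\end{itemize}
Then:
\begin{itemize}
\item[(i)] The score in \eqref{score} satisfies \eqref{orth} with $\theta_0=(f_0,h_0)$.
\item[(ii)] Under Assumption \ref{reg}, if the estimators in Algorithm \ref{alg} are $o_p(n^{-1/4})$-consistent, then
\begin{equation}\label{lin}
-\sqrt n\,(\hat\beta_n^R-\beta_0)\,J=\sqrt n\,(\PP_n-\PP)\psi_0+o_p(1).
\end{equation}
\end{itemize}
\end{theorem}

Appendix \ref{pf1} contains the proof, which also gives the finite-sample bound \eqref{finite} on the remainder.
Theorem \ref{thm1} assumes a rate for the roots $\hat\beta_k$, whereas \cite{Syr} assumes consistency and $J\ne0$.
The next result shows that our simplification does not come from this difference.

\begin{proposition}\label{prop}
In Theorem \ref{thm1}, suppose that (R1) holds, $J\neq0$, and $\|\hat\theta_j-\theta_0\|_2=o_p(n^{-1/4})$ for $j=1,2$.
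If both roots are consistent, then they are root-$n$ consistent, and hence \eqref{lin} holds.
\end{proposition}

\begin{remark}[Comparison with \cite{Ren}]
The original proof expands the population score and must then show that an empirical process evaluated at $(\hat\beta_k,\hat\theta_j)$ is negligible.
It splits this process in two, and uses a conditional variance for one part and the maximal inequality for the other.
Under (R1) that process never appears in our proof.
Under (R2) the fundamental theorem of calculus replaces the maximal inequality.
Part (i) is the same computation in both proofs.
\end{remark}

\begin{remark}[Comparison with \cite{Syr} and \cite{CNS}]
The proof in \cite{Syr} has two halves.
The first shows that $\Pk\partial_\beta\psi^*(\tilde\beta,\hat\theta_j;W)$ converges to $J$ at a random intermediate point $\tilde\beta$.
This takes a uniform law of large numbers for a class that changes with $\hat\theta_j$, followed by a continuity argument in each of $\beta$ and $\theta$, and then an inversion.
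The second half expands in the nuisance.
Adding $\beta$ to the second expansion replaces the whole first half by the variance of the single average $\Pk U$.
The cost is a bound on the second derivatives involving $\beta$, which \cite{Syr} does not need and which exist here by (a).
Finite-sample bounds were obtained earlier in \cite{CNS} for linear functionals, where the estimator is an explicit average and there is no root to control.
\end{remark}

Table \ref{tab} collects these differences.

\begin{table}[htbp]
\centering
\caption{Ingredients of three proofs of asymptotic linearity.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\small
\begin{tabular}{|p{2.9cm}|p{3.6cm}|p{3.7cm}|p{3.7cm}|}
\hline
\textbf{Step} & \textbf{This note, under (R1)} & \textbf{Syrgkanis \cite{Syr}} & \textbf{Ren et al.\ \cite{Ren}}\\ \hline
Decomposition & One sample expansion & Two sample expansions & Population expansion and a split empirical process\\ \hline
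Dependence of the root on its fold & Error replaced by a radius & Uniform law of large numbers & Bracketing maximal inequality\\ \hline
Jacobian & At the truth & At a random point, then inverted & At the truth\\ \hline
Remainder & Finite-sample bound & $o_p(1)$ & $o_p(1)$\\ \hline
\end{tabular}
\end{table}

The following example shows that Assumption \ref{reg} cannot be deleted, even for a polynomial criterion and data with all moments finite.

\begin{example}[Smoothness alone is not enough]\label{ex}
Let $X$ be standard exponential and let $Y$ be an independent standard normal variable.
Let $\cF$ consist of all measurable functions bounded by $1$, and take
\[
m(\beta,f;w)=\tfrac12(\beta-y-xf^2)^2+\tfrac12f^2 .
\]
Since $2\PP m=1+\PP(\beta-Xf^2)^2+\PP f^2$, the minimizer is $(\beta_0,f_0)=(0,0)$.
At this point $\partial_\beta m=-Y$, $\partial_fm=\partial^2_{\beta f}m=0$ and $\partial^2_{ff}m=1+2XY$.
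Thus (a)--(c) hold, with $h_0=0$, $\psi_0=-Y$ and $J=1$.
For bounded $\beta$, every derivative is dominated by a polynomial in $(X,|Y|)$, so differentiation and expectation commute.

Define $t_n\to\infty$ by $(1+t_n)e^{-t_n}=n^{-1/2}$.
In both folds take $\hat h=0$ and $\hat f(x)=I(x>t_n)$, where $I$ is the indicator function.
Then $\|\hat f\|_2^2=e^{-t_n}=o(n^{-1/2})$ and $\PP\{XI(X>t_n)\}=n^{-1/2}$.
The roots are
\[
\hat\beta_k=\Pk\{Y+XI(X>t_n)\}=O_p(n^{-1/2}),
\]
so all the estimators are $o_p(n^{-1/4})$-consistent.
However,
\[
\sqrt n\,\{J(\hat\beta_n^R-\beta_0)+\PP_n\psi_0\}=\sqrt n\,\PP_n\{XI(X>t_n)\}
\]
has mean $1$ and variance at most $\PP\{X^2I(X>t_n)\}\to0$.
It tends to $1$ in probability, and \eqref{lin} fails.
\end{example}

\subsection{Sequential models with one or several nuisance functions}
The proof of Theorem \ref{thm1}(ii) does not use the form of the score.
It therefore also yields the two companion theorems of \cite{Ren}, whose proofs are omitted there.

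Suppose that $\PP\psi(\beta_0,\mu_0,f_0;W)=0$.
Here $f_0$ minimizes $\PP m_1(f;W)$ over $\cF$, and $\mu_0$ minimizes $\PP m_2(\mu,f_0;W)$ over a second class $\Theta$ of functions bounded by $B$.
With all derivatives evaluated at the truth, let
\[
h_{10}=-\frac{E[\partial_f\psi\mid X]}{E[\partial^2_{ff}m_1\mid X]},\qquad
h_{20}=-\frac{E[\partial_\mu\psi\mid X]}{E[\partial^2_{\mu\mu}m_2\mid X]},\qquad
h_{30}=-\frac{E[h_{20}\,\partial^2_{\mu f}m_2\mid X]}{E[\partial^2_{ff}m_1\mid X]}.
\]
For $\theta=(f,\mu,h_1,h_2,h_3)\in\cT=\cF\times\Theta\times\cF\times\Theta\times\cF$, put
\begin{equation}\label{score2}
\psi^*=\psi+(h_1+h_3)\,\partial_fm_1+h_2\,\partial_\mu m_2 .
\end{equation}

\begin{theorem}[Sequential models; Theorems 2 and 3 of \cite{Ren}]\label{thm2}
Suppose that
\begin{itemize}
\item[(a)] $\psi$ has two continuous derivatives, and $m_1$ and $m_2$ have three;
\item[(b)] $h_{10},h_{30}\in\cF$ and $h_{20}\in\Theta$ are well defined;
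\item[(c)] at the truth, $\PP\{h_1\partial_fm_1\}=\PP\{h_2\partial_\mu m_2\}=0$ for all $h_1\in\cF$ and $h_2\in\Theta$.
\end{itemize}
Then conclusions (i) and (ii) of Theorem \ref{thm1} hold for the score \eqref{score2}, with $\theta_0=(f_0,\mu_0,h_{10},h_{20},h_{30})$.
They also hold in the partially decoupled model, which is obtained by deleting $\mu$, $m_2$, $h_2$ and $h_3$ throughout.
\end{theorem}

\section{Application to a treatment effect with a binary instrument}\label{app}
Let $Z$ be a binary instrument, $D=D(Z)$ a binary treatment and $Y=Y(D)$ the response.
Assume that $D(1)\ge D(0)$ and that $Z$ is independent of $(Y(0),Y(1),D(0),D(1))$ given $X$.
Let $f_0\in\cF$ be the log-odds of $g_0(X)=P(Z=1\mid X)$.
The target is $\beta_0=E[\{Y(1)-Y(0)\}I\{D(1)>D(0)\}]$.

The score of \cite{Ren} is built from the two weights of Abadie \cite{Abadie}.
With $g=e^f/(1+e^f)$, their difference is
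\[
\omega(f;z)=\frac{z-g}{g(1-g)}=z(1+e^{-f})-(1-z)(1+e^f).
\]
The score and its auxiliary function can then be written as
\begin{equation}\label{score3}
\psi^*(\beta,f,h;w)=\omega(f;z)(y+h)-\beta,\qquad h_0(X)=E[Y\,\partial_f\omega(f_0;Z)\mid X].
\end{equation}
As before, $(f_0,h_0)$ and its estimators lie in $\cT=\cF\times\cF$.

\begin{theorem}[Binary instrument; Theorem 4 of \cite{Ren}]\label{thm3}
The score \eqref{score3} satisfies \eqref{orth}.
Under Assumption \ref{reg}, if the estimators in Algorithm \ref{alg} are $o_p(n^{-1/4})$-consistent, then $\sqrt n(\hat\beta_n^R-\beta_0)$ is asymptotically normal with mean zero and variance $\PP\psi_0^2$.
Assumption \ref{reg} holds whenever $E[Y^2\mid X]$ is bounded.
\end{theorem}

\section{Conclusion}\label{concl}
For a smooth orthogonal score, the target can be expanded together with the nuisance functions.
The centered linear terms then contribute $r/\sqrt n$ and the quadratic term contributes $r^2$, where $r$ bounds the estimation errors.
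This accounts for the $n^{-1/4}$ threshold and proves the four theorems of \cite{Ren} without empirical process theory.
Scores that are not differentiable in the target, such as quantile scores, fall outside the hypotheses of those theorems and of this argument.

\appendix
\section{Notation}
For $(j,k)=(1,2)$ or $(2,1)$, write $b=\hat\beta_k-\beta_0$ and $\Delta=\hat\theta_j-\theta_0$.
Let
\[
R_n=\sqrt n\,\{J(\hat\beta_n^R-\beta_0)+\PP_n\psi_0\}.
\]
This is $\sqrt n$ times the average of $Jb+\Pk\psi_0$ over the two folds.
Once $\PP\psi_0=0$ is known, \eqref{lin} says that $R_n=o_p(1)$.

If a function $g$ is determined by $S_j$, then given $S_j$ the average $\Pk g$ has mean $\PP g$ and variance at most $\|g\|_2^2/N$.
Hence
\begin{equation}\label{var}
E\bigl[\,|(\Pk-\PP)g|\bigm| S_j\bigr]\le\|g\|_2/\sqrt N .
\end{equation}

\section{Proof of Theorem \ref{thm1}}\label{pf1}
\subsection{Orthogonality, and the expansion under (R1)}
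\begin{proof}
(i). At the truth, $V=(\partial^2_{\beta f}m+h_0\,\partial^2_{ff}m,\ \partial_fm)^\top$.
The first entry has conditional mean zero given $X$, by the definition of $h_0$.
The second is orthogonal to $h-h_0$ for every $h\in\cF$, by (c).
Condition (c) also gives $\PP\psi_0=0$.

(ii). Fix $0<r\le\rho$.
On the event $\{e_n\le r\}$, Taylor's theorem on the box gives, at every observation,
\begin{equation}\label{taylor}
\bigl|\psi^*(\hat\beta_k,\hat\theta_j;W)-\psi_0-bU-V^\top\Delta\bigr|\le\tfrac12H\,(b^2+|\Delta|^2).
\end{equation}
Average over $S_k$.
The first term averages to zero and $|b|\le r$, so
\begin{equation}\label{key}
|Jb+\Pk\psi_0|\le T:=r\,|\Pk U-J|+|\Pk V^\top\Delta|+\tfrac12\Pk\{H(r^2+|\Delta|^2)\}.
\end{equation}
The root does not appear in $T$.
We have $\PP U=J$, and $\PP V^\top\Delta=0$ by \eqref{orth}, so \eqref{var} applies to the first two terms.
By (R1), $\|V^\top\Delta\|_2\le K\|\Delta\|_2$ and $\PP\{H|\Delta|^2\}\le K\|\Delta\|_2^2$.
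Therefore
\begin{equation}\label{mean}
E[T\mid S_j]\le 2Kr/\sqrt N+Kr^2\qquad\text{on }\{\|\Delta\|_2\le r\}.
\end{equation}
This event is determined by $S_j$ and contains $\{e_n\le r\}$.
Taking expectations and averaging over the folds gives
\begin{equation}\label{finite}
E\bigl[\,|R_n|\,I(e_n\le r)\bigr]\le K(5r+\sqrt n\,r^2).
\end{equation}
Now take $r=\epsilon n^{-1/4}$, so that $P(e_n>r)\to0$.
By Markov's inequality, $\limsup_nP(|R_n|>t)\le K\epsilon^2/t$ for every $t>0$.
Let $\epsilon\downarrow0$.
\end{proof}

\subsection{The expansion under (R2)}
\begin{proof}
Only the choice of $T$ changes.
On $\{e_n\le r\}$, the estimating equation, $\PP\psi_0=0$ and the fundamental theorem of calculus give
\begin{align*}
-(Jb+\Pk\psi_0)={}&\{\PP\psi^*(\hat\beta_k,\hat\theta_j;W)-Jb\}+(\Pk-\PP)\{\psi^*(\beta_0,\hat\theta_j;W)-\psi_0\}\\
&+\int_0^b(\Pk-\PP)\,\partial_\beta\psi^*(\beta_0+s,\hat\theta_j;W)\,ds,
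\end{align*}
where the third bound in (R2) justifies Fubini's theorem.
By \eqref{orth} and the first bound in (R2), the first term is at most $Kr^2$ in absolute value.
Thus $|Jb+\Pk\psi_0|\le T$ with
\[
T:=Kr^2+\bigl|(\Pk-\PP)\{\psi^*(\beta_0,\hat\theta_j;W)-\psi_0\}\bigr|+\int_{-r}^r\bigl|(\Pk-\PP)\,\partial_\beta\psi^*(\beta_0+s,\hat\theta_j;W)\bigr|\,ds .
\]
By \eqref{var} and the last two bounds in (R2), inequality \eqref{mean} holds with $3$ in place of $2$.
Since $3\sqrt2<5$, we obtain \eqref{finite} and conclude as before.
\end{proof}

\section{Proofs of Proposition \ref{prop} and Theorems \ref{thm2} and \ref{thm3}}
\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
With probability tending to one, $|b|\le\rho$, and averaging \eqref{taylor} then gives
\[
|Jb+\Pk\psi_0|\le|b|\bigl\{|\Pk U-J|+\tfrac12|b|\,\Pk H\bigr\}+\bigl\{|\Pk V^\top\Delta|+\tfrac12\Pk(H|\Delta|^2)\bigr\}.
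\]
The first expression in braces is $o_p(1)$, by \eqref{var}, $\PP H\le K$ and consistency.
Given $S_j$, the second has mean at most $K\|\Delta\|_2/\sqrt N+K\|\Delta\|_2^2/2$, so it is $o_p(n^{-1/2})$ by the conditional Markov inequality.
Since $\Pk\psi_0=O_p(n^{-1/2})$, we get $\{|J|-o_p(1)\}\,|b|\le O_p(n^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}
The proof of Theorem \ref{thm1}(ii) uses only \eqref{orth}, Assumption \ref{reg}, the rates, and two continuous derivatives of $\psi^*$.
It therefore suffices to check \eqref{orth}.
At the truth,
\begin{align*}
\partial_f\psi^*&=(\partial_f\psi+h_{10}\,\partial^2_{ff}m_1)+(h_{20}\,\partial^2_{\mu f}m_2+h_{30}\,\partial^2_{ff}m_1),\\
\partial_\mu\psi^*&=(\partial_\mu\psi+h_{20}\,\partial^2_{\mu\mu}m_2).
\end{align*}
Each expression in parentheses has conditional mean zero given $X$, by the definitions of $h_{10}$, $h_{30}$ and $h_{20}$ respectively.
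The derivatives in $h_1$, $h_2$ and $h_3$ are $\partial_fm_1$, $\partial_\mu m_2$ and $\partial_fm_1$.
By (c), they are orthogonal to the corresponding directions, and $\PP\psi_0=\PP\psi(\beta_0,\mu_0,f_0;W)=0$.
In the partially decoupled model, only the first parenthesis and the derivative in $h_1$ remain.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}
At the truth, $\omega=Z/g_0-(1-Z)/(1-g_0)$ and $\partial_f\omega=-Ze^{-f_0}-(1-Z)e^{f_0}$.
Hence $E[\omega\mid X]=0$ and $E[\partial_f\omega\mid X]=-1$.
It follows that $V=((Y+h_0)\,\partial_f\omega,\ \omega)^\top$ has conditional mean zero given $X$.
Conditional independence gives $\PP(\omega Y)=E[Y(D(1))-Y(D(0))]$, which equals $\beta_0$ because $D(1)\ge D(0)$.
This proves \eqref{orth}.

The proof of Theorem \ref{thm1}(ii) now gives \eqref{lin} with $J=-1$, and the central limit theorem gives normality.
Finally, $U=-1$, and $|\psi_0|$, $|V|$ and $H$ are each at most a constant times $1+|Y|$.
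So $\PP\psi_0^2<\infty$ and (R1) hold when $E[Y^2\mid X]$ is bounded.
\end{proof}

\end{document}
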